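\documentclass[12pt]{article}

\usepackage{amsfonts, amsmath, amsthm, booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}

\title{A short counting proof for optimal rolling of fair dice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Huber and Vargas showed that a simple recycling algorithm turns fair coin flips into a roll of a fair \( n \)-sided die, using a number of flips that is stochastically as small as possible. This note gives a short, self-contained proof. One induction shows that the strings of \( k \) flips are shared equally among the faces, with fewer than \( n \) left over. Termination, correctness, optimality, and the bound \( \lceil \log_2 n \rceil + 1 \) on the mean each follow in a few lines, without binary expansions or the Knuth-Yao characterization of optimal trees. The same count proves their extension to discrete distributions, provided no outcome has probability 1.
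\end{abstract}

\section{Introduction}

Let \( B_1, B_2, \ldots \) be independent flips of a fair coin, each uniform over \( \{0, 1\} \). An algorithm \emph{rolls a fair \( n \)-sided die} if it reads these flips one at a time and returns each face in \( \{1, \ldots, n\} \) with probability \( 1/n \). How soon can such an algorithm stop?

Knuth and Yao~\cite{ky} answered this for every discrete distribution, by describing the best algorithms in terms of the binary digits of the target probabilities. For a fair die, Lumbroso~\cite{lumbroso} gave an implementation whose state is just two integers. Huber and Vargas~\cite{hv} obtained the following variant as a randomness recycler in the sense of~\cite{fh}. Its state is a pair \( (X, m) \), to be read as face \( X \) of an \( m \)-sided die. Each flip doubles the number of sides. Once there are at least \( n \) sides, the first \( n \) are accepted and the others are kept as a smaller die.

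\begin{center}
\begin{tabular}{rl}
\toprule
\multicolumn{2}{l}{\textbf{Algorithm} \( \textsf{optimal\_uniform}(n) \), from~\cite{hv}} \\
\midrule
1) & \( m \leftarrow 1 \), \( X \leftarrow 1 \) \\
2) & while \( m < n \) \\
3) & \quad read the next flip \( B \) \\
4) & \quad \( X \leftarrow X + Bm \), \( m \leftarrow 2m \) \\
5) & \quad if \( m \geq n \) and \( X \leq n \) then \( m \leftarrow n \) \\
6) & \quad if \( m \geq n \) and \( X > n \) then \( X \leftarrow X - n \), \( m \leftarrow m - n \) \\
7) & return \( X \) \\
\bottomrule
\end{tabular}
\end{center}

Write \( N \) for the number of flips read. The main result of~\cite{hv} is that this algorithm rolls a fair die and, among all algorithms that do so, minimizes \( \prob(N > k) \) for every \( k \). That paper also shows \( \mean[N] \leq \lceil \log_2 n \rceil + 1 \).

The aim here is to get all of this from one count. Take \( n = 5 \), and run the algorithm on all 32 strings of five flips. Each face is returned on 6 of them, and 2 strings are still undecided. An algorithm that decided more strings would have to return some face on at least 7 of them, which is impossible since \( 7/32 > 1/5 \). The exact numbers are irrelevant. What matters is that the faces have equal shares and that fewer than \( n \) strings are undecided. The variable \( m \) turns out to be the number of undecided strings, so the second fact is simply the test in line 2.

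The optimality proofs in~\cite{lumbroso} and~\cite{hv} both rest on the Knuth-Yao characterization. Lumbroso applies it after observing that the loop computes the binary digits of \( 1/n \). Huber and Vargas apply it after inverting the update, to show that a face occurs at most once per level of the decision tree, and then ruling out an infinite run of levels with leaves. Both treat uniformity and termination by separate arguments.

The closest earlier proof is that of Brand~\cite[Section 3]{brand}. He describes the scheme in rounds, expands the rounds into the residues \( 2^k \bmod n \), and multiplies continuation probabilities to find \( \prob(N > k) \). He then notes that assigning any leftover string to a face would be unfair, and he also sketches this as the pruning of a tree. For the bound on the mean, Brand locates and evaluates the peaks of \( \mean[N] \) as a function of \( n \)~\cite[Sections 4--6]{brand}, while Huber and Vargas maximize an infinitely nested expression.

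Two ingredients below are borrowed. Part (a) of Lemma~\ref{lem:count} is a counting form of the uniformity invariant of~\cite{lumbroso, hv}, and contains the uniqueness of paths proved in~\cite{hv}. The observation that a face must receive a whole number of strings goes back to Knuth and Yao, and is also Brand's last step. The simplification is that these two suffice: no digits, residues, or continuation probabilities have to be found, termination needs no argument of its own, and the mean is bounded by one geometric series.

Section~\ref{sec:correct} makes the count and deduces correctness, and Section~\ref{sec:optimal} deduces optimality. Section~\ref{sec:mean} bounds the mean, and Section~\ref{sec:discrete} treats loaded dice.

\section{Proof of correctness}
\label{sec:correct}

\begin{theorem}
\label{thm:correct}
For every positive integer \( n \), \( \textsf{optimal\_uniform}(n) \) stops with probability 1 and returns each of \( 1, \ldots, n \) with probability \( 1/n \).
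\end{theorem}

Run the algorithm on each of the \( 2^k \) equally likely strings of \( k \) flips. A string \emph{yields} \( i \) if the algorithm returns \( i \) after reading all of it or an initial part of it. Otherwise the algorithm asks for another flip, and the string is \emph{open}. Let \( m_k \) be the number of open strings of length \( k \).

\begin{lemma}
\label{lem:count}
For every \( k \geq 0 \), the strings of length \( k \) satisfy the following.
\begin{enumerate}
\item[(a)] \( m_k < n \), and the open strings lead to the states \( (1, m_k), \ldots, (m_k, m_k) \), one string to each.
\item[(b)] Every face is yielded by the same number \( q_k \) of strings.
\end{enumerate}
\end{lemma}

\begin{proof}
The empty string yields 1 if \( n = 1 \), and is open with state \( (1, 1) \) if \( n > 1 \). This settles \( k = 0 \).

Assume the lemma for \( k \), put \( m = m_k \), and extend every string by one flip in both ways. A string that yields \( i \) becomes two such strings. The extensions of the open strings leave line 4 in the states \( (1, 2m), \ldots, (2m, 2m) \), one in each. If \( 2m < n \), they all stay open. Otherwise the first \( n \) of them yield the \( n \) faces, one each, and line 6 moves the rest to \( (1, 2m - n), \ldots, (2m - n, 2m - n) \). These stay open because \( 2m - n < n \). In both cases (a) and (b) hold for \( k + 1 \).
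\end{proof}

Counting all strings of length \( k \) now gives
\begin{equation}
\label{eq:count}
2^k = n q_k + m_k, \qquad 0 \leq m_k < n.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
A given face is returned within \( k \) flips with probability \( q_k / 2^k \), which tends to \( 1/n \) by~\eqref{eq:count}. These \( n \) limits sum to 1.
\end{proof}

\section{Optimality of the DDG}
\label{sec:optimal}

An algorithm driven by coin flips is described by its \emph{discrete distribution generating} tree, or DDG~\cite{ky}. This is the binary tree, possibly infinite, that branches at each flip and has a leaf labeled \( i \) wherever the algorithm returns \( i \). Let \( N(T) \) be the number of flips read by the DDG \( T \). Then \( T \) is \emph{optimal} if
\[
\prob(N(T) > k) \leq \prob(N(T') > k)
\]
for every \( k \geq 0 \) and every DDG \( T' \) with the same output distribution.

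\begin{theorem}
\label{thm:optimal}
For every positive integer \( n \), the DDG of \( \textsf{optimal\_uniform}(n) \) is optimal.
\end{theorem}

\begin{proof}
Let \( T' \) be any DDG for the fair \( n \)-sided die, and let \( c_i \) be the number of strings of length \( k \) that yield \( i \) in \( T' \). The chance \( c_i / 2^k \) that \( T' \) returns \( i \) within \( k \) flips is at most the chance \( 1/n \) that it returns \( i \) at all. So by~\eqref{eq:count},
\[
c_i \leq 2^k / n < q_k + 1.
\]
Since \( c_i \) and \( q_k \) are integers, \( c_i \leq q_k \). Summing over \( i \) and dividing by \( 2^k \) gives \( \prob(N(T') \leq k) \leq \prob(N \leq k) \).
\end{proof}

This completes the proof of the main result.

\section{Bounding the expected number of flips}
\label{sec:mean}

\begin{theorem}
\label{thm:mean}
For every positive integer \( n \), the number of flips read by \( \textsf{optimal\_uniform}(n) \) satisfies \( \mean[N] < \lceil \log_2 n \rceil + 1 \).
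\end{theorem}

\begin{proof}
Let \( L = \lceil \log_2 n \rceil \). Since \( 2^L \geq n \), equation~\eqref{eq:count} forces \( q_L \geq 1 \), so \( m_L \leq 2^L - n \). Using \( m_k \leq 2^k \) for \( k < L \) and \( m_k < n \) for \( k > L \),
\[
\mean[N] = \sum_{k \geq 0} \prob(N > k) = \sum_{k \geq 0} \frac{m_k}{2^k}
< L + \left( 1 - \frac{n}{2^L} \right) + \sum_{k > L} \frac{n}{2^k} = L + 1. \qedhere
\]
\end{proof}

\section{Extending to loaded dice}
\label{sec:discrete}

Let \( p = (p_1, p_2, \ldots) \) be a finite or infinite probability vector. The general algorithm of Huber and Vargas lets the set \( A \) of accepted outcomes change from flip to flip. It is written here with a working copy \( r \) of \( p \).

\begin{center}
\begin{tabular}{rl}
\toprule
\multicolumn{2}{l}{\textbf{Algorithm} \( \textsf{optimal\_discrete}(p) \), from~\cite{hv}} \\
\midrule
1) & \( m \leftarrow 1 \), \( X \leftarrow 1 \), \( Y \leftarrow 0 \), \( r \leftarrow p \) \\
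2) & while \( Y = 0 \) \\
3) & \quad \( A \leftarrow \{ i : 2 r_i \geq 1 \} \), \( n \leftarrow \#A \) \\
4) & \quad \( r_i \leftarrow 2 r_i - \ind(i \in A) \) for every \( i \) \\
5) & \quad read the next flip \( B \) \\
6) & \quad \( X \leftarrow X + Bm \), \( m \leftarrow 2m \) \\
7) & \quad if \( m \geq n \) and \( X \leq n \) then \( m \leftarrow n \), \( Y \leftarrow \) element number \( X \) of \( A \) \\
8) & \quad if \( m \geq n \) and \( X > n \) then \( X \leftarrow X - n \), \( m \leftarrow m - n \) \\
9) & return \( Y \) \\
\bottomrule
\end{tabular}
\end{center}

Here \( \ind \) is the indicator function. The next theorem excludes point masses. This restriction is not stated in~\cite{hv}, but it is necessary: if some \( p_i = 1 \), the algorithm reads two flips on average when none are needed.

\begin{theorem}
\label{thm:discrete}
If \( p_i < 1 \) for every \( i \), then \( \textsf{optimal\_discrete}(p) \) stops with probability 1, its output has distribution \( p \), and its DDG is optimal.
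\end{theorem}

\begin{proof}
Lines 3 and 4 do not involve the flips. Applied \( k \) times to \( p \), they give fixed numbers \( r_{k,i} \), all in \( [0, 1) \). Among the strings of length \( k \), let \( m_k \) be the number that are open and \( q_{k,i} \) the number that yield \( i \). The claim is that the open strings lead to the states \( (1, m_k), \ldots, (m_k, m_k) \), one to each, and that
\begin{equation}
\label{eq:general}
2^k p_i = q_{k,i} + r_{k,i} \quad \text{for every } i.
\end{equation}

This holds for \( k = 0 \). If it holds for \( k \), then summing~\eqref{eq:general} over \( i \) gives \( m_k = \sum_i r_{k,i} \). Each member of the next set \( A \) contributes at least \( 1/2 \) to this sum, so \( n = \#A \leq 2 m_k \), and the test \( m \geq n \) succeeds after line 6. The extensions of the open strings leave line 6 with \( X = 1, \ldots, 2m_k \), once each. The first \( n \) yield the members of \( A \), one each, and line 8 renumbers the rest as \( 1, \ldots, 2m_k - n \), with \( m = 2m_k - n \). Thus
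\[
q_{k+1,i} = 2 q_{k,i} + \ind(i \in A), \qquad r_{k+1,i} = 2 r_{k,i} - \ind(i \in A),
\]
and the claim holds for \( k + 1 \).

By~\eqref{eq:general}, \( q_{k,i} / 2^k \to p_i \), and these limits sum to 1. This gives termination and correctness. If \( c_i \) strings of length \( k \) yield \( i \) in another DDG for \( p \), then \( c_i \leq 2^k p_i < q_{k,i} + 1 \). Hence \( c_i \leq q_{k,i} \), and summing over \( i \) gives optimality.
\end{proof}

\section{Conclusion}

After \( k \) flips, the recycling algorithm has given each face all but less than \( 2^{-k} \) of its probability \( 1/n \). The shortfall tends to zero, so the algorithm is correct. The shortfall is also smaller than the probability of a single string of \( k \) flips, so no correct algorithm can be further along.

\begin{thebibliography}{9}

\bibitem{brand}
M.~Brand.
Choosing 1 of \( N \) with and without lucky numbers.
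arXiv:1808.07994, 2018.

\bibitem{fh}
J.~A. Fill and M.~Huber.
The randomness recycler: a new technique for perfect sampling.
In \emph{Proceedings of the 41st Annual Symposium on Foundations of Computer Science}, pages 503--511. IEEE, 2000.

\bibitem{hv}
M.~Huber and D.~Vargas.
Optimal rolling of fair dice using fair coins.
arXiv:2412.20700, 2024.

\bibitem{ky}
D.~E. Knuth and A.~C. Yao.
The complexity of nonuniform random number generation.
In J.~F. Traub, editor, \emph{Algorithms and Complexity: New Directions and Recent Results}, pages 357--428. Academic Press, 1976.

\bibitem{lumbroso}
J.~Lumbroso.
Optimal discrete uniform generation from coin flips, and applications.
arXiv:1304.1916, 2013.

\end{thebibliography}

\end{document}
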